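\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline z}
\newcommand{\hi}{\overline z}

\title{Split Decisions:\\ Social Pressure with More Than One College}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A college that controls its own information may escape social pressure of any intensity. We study $N$ colleges that evaluate the same applicants with small independent errors and are judged in light of all their decisions. The colleges do not compete for enrollment. For any finite set of decisions and multidimensional applicants, equilibrium rules have exactly one limit as the errors vanish, provided payoffs are affine, a dominance condition holds, and public opinion has some atomless diversity. In that limit, identical colleges act as one college that has internalized the fraction $(N-1)/N$ of the pressure. With two or more colleges, intense pressure gives society its first best, up to a term that vanishes with the diversity. With two colleges and two decisions, all equilibria converge to this limit. In the one-score model of Dessein, Frankel, and Kartik, with any number of colleges that are more selective than society, all equilibria converge to explicit cutoffs, including under test-optional admissions. There, the fractions of pressure that the colleges evade sum to at most one.
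\end{abstract}

\section{Introduction}

Institutions that answer to the public often decide what goes on the record. Dessein, Frankel, and Kartik (2025, henceforth DFK) show how much this matters for admissions. Their college is blamed whenever society, given the available information, would have decided differently. By going test optional, it mixes its controversial decisions with uncontroversial ones. In their illustrative example the college admits exactly the students it wants and is never blamed, however intense the pressure.

Hence a question: can social pressure discipline institutions that control their own information? Adding institutions seems unlikely to help if they share the same bias. None gains from exposing another. Indeed, if identical colleges read every file identically, the policy that is best for one college remains an equilibrium for many.

This paper shows that such an equilibrium is fragile. Suppose two colleges read the same file with slightly different errors. They almost always agree, but occasionally one admits a student whom the other rejects. Society infers that this student is marginal, and can judge the case on its merits. Split decisions are rare, yet they are a large share of the \emph{marginal} cases, and marginal cases determine a college's policy. Their effect on behavior therefore survives as the errors vanish.

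Our main result, Theorem~\ref{thm:main}, covers any finite set of decisions and applicants with any number of attributes. Each college may use any decision rule and reveals nothing but its decision. We assume affine payoffs, a condition ensuring that extreme applicants are clear cases, and some diversity in public opinion, however slight. Equilibrium rules then have exactly one limit as the errors vanish. If the colleges are identical and face pressure of intensity $\delta$, the limit maximizes
\[
\text{college's utility}\;+\;\delta\,\frac{N-1}{N}\times\text{society's utility}\;-\;\frac{\delta}{N}\times\text{disagreement}.
\]
Only the last term can be reduced by hiding information. With one college it is all the pressure there is. With two, half of the pressure can no longer be evaded, and raising $\delta$ brings society arbitrarily close to its first best when opinion is nearly uniform. Society sees no file, and it never blames a college for its ignorance or for a decision that every citizen agrees with. For two colleges that admit or reject, every sequence of equilibria converges to this limit. For more colleges or decisions, uniqueness is among sequences whose rules converge.

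Theorem~\ref{thm:optional} returns to DFK's setting: one score, no diversity of opinion, and test-optional policies. For any number of colleges that are more selective than society, possibly to different degrees, all equilibria converge to cutoffs that we give in closed form. The fractions of pressure that the colleges evade sum to at most one. So the whole market can evade no more than one college's worth of pressure.

\paragraph{Related literature.}
The disagreement cost is DFK's. They study competition through yield, using examples in which a rival's policy changes who enrolls; Bentley, Sen, and Ziani (2026) also study competition in score-based admissions. In our model a rival changes what society knows. A lone college in our model solves an information-design problem (Kamenica and Gentzkow, 2011) in which revealing only the decision is optimal, as with the information-averse audiences of Lipnowski and Mathevet (2018). Cheung and Wang (2026) study scrutiny by an observer who learns the state. Our observer learns only what the colleges let out.

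In Gentzkow and Kamenica (2017), competition reveals information because senders disagree, and identical senders can sustain their collusive outcome. Our colleges may be identical. Comparing agents is the idea behind yardstick competition (Shleifer, 1985; Besley and Case, 1995), and the wish to share blame drives herding in Scharfstein and Stein (1990). The diagnostic value of marginal cases goes back to Becker (1957).

Our game has a weighted potential (Monderer and Shapley, 1996). That small noise favors potential maximizers is a known theme: see Carlsson and van Damme (1993), Carlsson and Ganslandt (1998), Ui (2001), and Frankel, Morris, and Pauzner (2003). Those theorems do not apply directly, because our payoffs depend on society's inference from the entire strategy profile and need not have strategic complementarities. We do borrow arguments. Part~3 of Theorem~\ref{thm:main} adapts the contagion argument of Carlsson and van Damme. Part~2 uses inner variations, a standard device in the calculus of variations (Giaquinta and Hildebrandt, 1996). Theorem~\ref{thm:optional} uses an adding-up identity of the kind in S\'akovics and Steiner (2012).

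\section{An Illustrative Example}

We use DFK's numbers. A student's score $t$ is uniform on $[0,100]$. Admission is worth $t-40$ to society and $t-60$ to a college. A college that rejects a student whose expected score exceeds $40$ pays $\delta$ times the excess. It pays similarly for admitting a student whose expected score is below $40$.

\paragraph{One college.} The college admits students who submit a score above $60$ and rejects the rest unseen. The rejected pool averages $30$, so society agrees with every decision. This is optimal for every $\delta$.

\paragraph{Two colleges.} Now two such colleges measure $t$ with tiny independent errors, and society sees both decisions. Suppose both use the cutoff $z\in(40,60]$. Consider a student whom the first college measures at exactly $z$. Admitting her costs $60-z$ and draws no blame. If the college rejects her, there are two equally likely possibilities. The rival may reject her too, in which case she disappears into a pool that society is happy to see rejected. Or the rival may admit her, in which case society knows that $t\approx z$ and the college pays $\delta(z-40)$. The cutoff must therefore satisfy
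\[
60-z=\frac{\delta}{2}(z-40),\qquad\text{or}\qquad z=40+\frac{40}{2+\delta}.
\]
The cutoff is about $53$ when $\delta=1$ and about $43$ when $\delta=10$. It tends to society's bar as $\delta$ grows.

We highlight two points. First, the size of the errors does not appear in the formula. Second, the probability of a split decision vanishes with the errors, so hardly any blame is incurred. An absence of controversy is consistent both with pressure that achieves nothing and with pressure that achieves almost everything.

\section{A Model of Several Colleges under Social Pressure}\label{sec:model}

\subsection{Model Primitives}

\paragraph{Applicants and decisions.} An applicant has a type $\theta\in\R^d$, drawn from a strictly positive $C^1$ density $f$ with finite mean. Each college $j=1,\dots,N$ takes a decision $a_j$ from a finite set $A$, such as reject, waitlist, admit, or admit with a scholarship. Decision $b$ gives college $j$ the underlying utility $u_j(b,\theta)$, which is affine in $\theta$.

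\paragraph{Society.} A citizen values decision $b$ at $v(b,\theta)+\zeta_b$, where $v$ is affine in $\theta$. The leaning $\zeta\in\R^A$ varies across citizens, is independent of everything else, and has mean zero. So $v$ is society's average utility. For $m\in\R^A$, let
\[
\Gamma(m):=\E\max_{b\in A}\,(m_b+\zeta_b),\qquad K:=\Gamma(0).
\]
Then $\max_b m_b\le\Gamma(m)\le\max_b m_b+K$, and $K$ measures the dispersion of opinion. Society is \emph{diverse} if $\zeta_b-\zeta_{b'}$ is atomless whenever $b\ne b'$; in that case the convex function $\Gamma$ is $C^1$. A diverse society can have arbitrarily small $K$. Society is \emph{monolithic} if $\zeta=0$, as in DFK.

\paragraph{Readings and rules.} College $j$'s reading of the file is $s_j=\theta+\sigma\eps_j$. The errors $\eps_j$ are independent of each other and of $\theta$, and have $C^1$ densities $\varphi_j$ supported in the unit ball. The colleges simultaneously commit to measurable \emph{rules} $\alpha_j:\R^d\to\Delta(A)$, which map readings to decisions.

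\paragraph{Payoffs.} Society knows the rules and sees the profile $a=(a_1,\dots,a_N)$, but no readings. Let $m(a)\in\R^A$ have coordinates $m_b(a):=\E[v(b,\theta)\mid a]$. A citizen's disagreement with college $j$ is what she would gain by replacing $a_j$ with her preferred decision. Averaged over citizens, this is $\Gamma(m(a))-m_{a_j}(a)$. College $j$'s payoff is
\begin{equation}\label{eq:U}
U_j:=\E\,u_j(a_j,\theta)-\delta_j\,\E\big[\Gamma(m(a))-m_{a_j}(a)\big],
\end{equation}
where $\delta_j>0$ is the intensity of pressure. An \emph{equilibrium} is a Nash equilibrium in rules.

An \emph{outcome} $P$ assigns to each $\theta$ a distribution $P(\cdot\mid\theta)$ over $A^N$. It is \emph{pure} if it is given by a function $a(\theta)$. Outcomes $P_n$ \emph{converge} to a pure outcome $a(\cdot)$ if the probability under $P_n$ that the profile is $a(\theta)$ tends to one. Rules \emph{converge} if they converge in $L^1$ on bounded sets.

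\subsection{Discussion of the Model}

We give the colleges as much cover as possible. One can think of each college as commissioning a report that says only which decision to take. Given the rules, publishing anything more would weakly raise its disagreement cost, by Jensen's inequality. Section~\ref{sec:optional} also treats test-optional policies, under which submitted scores are public.

Two assumptions are substantive. First, society may use one college's decision to judge another, although the colleges decide simultaneously. Second, a college's utility from a decision does not depend on its rivals' decisions. This sets aside yield and isolates the informational channel. It fits regulators in different countries who review the same product at least as well as it fits colleges.

\subsection{A Common Objective}

Let $w_j:=u_j/\delta_j+v$, a multiple of what DFK call the ex-post utility. Let $G(P):=\E\,\Gamma(m(a))$ be what citizens could obtain by deciding for themselves after seeing the profile. Then $U_j=\delta_j[\E\,w_j(a_j,\theta)-G(P)]$. The term $G$ is common to all colleges. So a change in college $j$'s rule changes $U_j$ by $\delta_j$ times the change in the \emph{potential}
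\begin{equation}\label{eq:Phi}
\Phi(P):=\sum_{j}\E\,w_j(a_j,\theta)-G(P).
\end{equation}
The potential counts society's utility $N$ times, but it counts the cost of informing society only once.

Write $\partial_e$ for the derivative in direction $e\in\R^d$. A profile $a$ is \emph{anchored} if there is a direction $e$ such that
\begin{equation}\label{eq:anchor}
\partial_e\big[w_j(a_j,\cdot)-w_j(b,\cdot)\big]>\max_{c,c'\in A}\partial_e\big[v(c,\cdot)-v(c',\cdot)\big]
\quad\text{for all $j$ and all $b\ne a_j$.}
\end{equation}
For applicants far enough in direction $e$, each college then wants to take its part of $a$ whatever society infers.

\begin{assumption}\label{as}
Either (a) all colleges have the same $(u,\delta)$ and every unanimous profile is anchored, or (b) every profile is anchored.
\end{assumption}

For identical colleges that admit or reject, (a) holds whenever some attribute, such as a test score, makes admission strictly more attractive to the college and weakly more attractive to society. With more decisions, it suffices that the colleges' taste for each decision can vary while society's stays fixed. Case (b) allows different colleges, and holds if each college's tastes can vary separately in that way.

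For a lone college that applies a rule $b(\cdot)$ directly to $\theta$, let $D(b)$ be its expected disagreement.

\begin{lemma}\label{lem:max}
Under Assumption~\ref{as}, $\Phi$ has an essentially unique maximizer $a^*$ among all outcomes. It is pure and uses only anchored profiles. Any sequence of outcomes along which $\Phi$ tends to $\Phi(a^*)$ converges to $a^*$. In case (a), $a^*=(b^N,\dots,b^N)$, where $b^N$ is the essentially unique maximizer of
\begin{equation}\label{eq:J}
\E\Big[u(b(\theta),\theta)+\delta\,\frac{N-1}{N}\,v(b(\theta),\theta)\Big]-\frac{\delta}{N}\,D(b).
\end{equation}
\end{lemma}

\subsection{Exact Readings}

Without errors, $b^1$ is a lone college's optimal rule, and adding colleges need not change anything.

\begin{proposition}\label{prop:exact}
Let $\sigma=0$ and let Assumption~\ref{as}(a) hold. For every $N$, it is an equilibrium for all colleges to use $b^1$, and no profile of rules gives any college a higher payoff. Suppose also that, when a lone college maximizes $u$ type by type, every citizen agrees with each of its decisions on seeing that decision. Then $b^1$ is that rule, for every $\delta$.
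\end{proposition}

\section{Social Pressure with Split Decisions}

\subsection{The Limit of Equilibria}

\begin{theorem}\label{thm:main}
Suppose society is diverse and Assumption~\ref{as} holds. Take any positive error sizes $\sigma_n\to0$.
\begin{enumerate}
\item There is a sequence of equilibria whose rules and outcomes converge to $a^*$.
\item If the rules converge along a sequence of equilibria, then the rules and outcomes converge to $a^*$. Moreover, no pure outcome other than $a^*$ is a limit of equilibrium outcomes.
\item If there are two colleges and two decisions, the outcomes of every sequence of equilibria converge to $a^*$.
\end{enumerate}
\end{theorem}

The limit does not depend on the error distributions. Whenever $b^N$ differs from $b^1$, the equilibrium in Proposition~\ref{prop:exact} cannot be approximated by equilibria with errors. Part~2 also covers every sequence of equilibria in admit-or-reject rules that are monotone in each attribute, because every subsequence of such rules has a convergent further subsequence.

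To see the logic, imagine moving the boundary between two decisions at all colleges at once. With exact readings, this joint move may raise the potential although no college wants to move alone, since a college that moves alone creates split decisions where there were none. With errors, split decisions already occur, and the effect of a small joint move is the sum of the effects of the individual moves. In equilibrium each individual effect is zero. So the boundary can rest only where the potential is balanced across it. Anchoring ensures that there is a boundary to move, and concavity of $\Phi$ turns the local condition into a global one.

\subsection{How Is Society Affected?}

Let $S^*:=\E\max_b v(b,\theta)$ be society's first best, and let $S_j:=\E\,v(a_j^*(\theta),\theta)$ be its payoff from college $j$'s decisions in the limit. Let $B_j:=\E[\max_b u_j(b,\theta)-\min_b u_j(b,\theta)]$.

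\begin{corollary}\label{cor:welfare}
Under the hypotheses of Theorem~\ref{thm:main}, if $N\ge2$ then for every college $j$,
\[
S^*-S_j\le K+\sum_i\frac{B_i}{\delta_i}.
\]
For identical colleges, $S^*-S_j\le (K+NB_j/\delta)/(N-1)$.
\end{corollary}

By Proposition~\ref{prop:exact}, no such bound holds for one college: its behavior can be independent of $\delta$. With two, intense pressure suffices even if both have the same bias. The form of the sanction in \eqref{eq:U} does not have to be tailored to that bias.

\subsection{The Role of Diverse Opinion}

Theorem~\ref{thm:main} holds for every diverse society, but the errors must be small relative to the diversity. The hypothesis cannot simply be dropped.

\begin{example}
Let $\theta=(x,y)$ have independent standard normal coordinates, and let the errors be independent across coordinates. Admission is worth $x$ to each college and $y$ to a monolithic society; rejection is worth zero. Suppose each college admits when $\E[x\mid s_j]>0$. The profile is then independent of $y$, so society is always indifferent. Each college obtains its best underlying payoff without blame, and this is an equilibrium for every $\sigma$ and $\delta$. Its limit admits when $x>0$. But the maximizer of \eqref{eq:J} admits when $x+\delta(1-1/N)y>0$, since that rule has $D=0$.
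\end{example}

Here a split decision exposes the marginal applicant, but society has no opinion about her. We next turn to DFK's setting, where the disagreement is about the bar and no diversity is needed.

\section{Test-Optional Admissions}\label{sec:optional}

Fix the applicant's publicly observed characteristics, as DFK do. The type is a score $t\in\R$, and society is monolithic. Rejection is worth zero. Admission is worth $t$ to society, so society's bar is normalized to zero, and $\beta_j(t-c_j)$ to college $j$, with $\beta_j>0$ and $c_j>0$. All colleges are thus more selective than society. Let $\bar c:=\max_j c_j$. In this section we require only that the density $f$ has a finite mean and is continuous and positive on a neighborhood of $[0,\bar c]$.

We consider two regimes. The \emph{confidential} regime is that of Section~\ref{sec:model}, with arbitrary rules. In the \emph{test-optional} regime, $s_j$ is the score as college $j$ measures it. The college chooses an imputation $\tau_j\in[-\infty,\infty]$, and the student submits $s_j$ if and only if $s_j>\tau_j$. The college admits submitters and rejects non-submitters; alternatively, it may admit everyone without scores. These are the forms of policy that DFK find optimal for a lone college. Society sees all decisions and all submitted scores.

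College $j$'s ex-post utility from admission is $w_j(t)=k_j(t-t_j^*)$, where
\[
k_j:=1+\frac{\beta_j}{\delta_j},\qquad t_j^*:=\frac{\beta_jc_j}{\beta_j+\delta_j}.
\]
The ex-post bar $t_j^*$ is the cutoff that the college would use if $t$ were public. Define
\[
\Lambda(z):=\E[t\,\1\{t\le z\}],\qquad t^\circ:=\max\{z\in[0,\bar c]:\Lambda(z)\le0\}.
\]
So $t^\circ>0$ is the highest relevant cutoff at which society agrees with rejecting the pool below it. Finally, let $\hat z$ be the positive solution of
\begin{equation}\label{eq:zhat}
H(z):=\sum_j k_j\,(z-t_j^*)_+=z.
\end{equation}
It exists and is unique, because $H(z)/z$ is zero up to $\min_j t_j^*$, strictly increasing thereafter, and at least one at $z=\min_j c_j$.

\begin{theorem}\label{thm:optional}
In the setting of this section, in either regime, equilibria exist for all small $\sigma>0$. Along every sequence of equilibria with $\sigma\to0$, outcomes converge to the one in which each college $j$ admits if and only if $t$ exceeds
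\[
z_j:=\max\big\{t_j^*,\ \min\{\hat z,t^\circ\}\big\}.
\]
\end{theorem}

For $N=1$ we have $\hat z=c_1$, and the formula is the one accompanying DFK's Proposition~3. For general $N$, the colleges with low ex-post bars bunch at a common cutoff. The others act as if scores were public, because the students they marginally reject are admitted elsewhere.

Define the \emph{effective pressure} $\lambda_j$ by $\beta_j(z_j-c_j)+\lambda_jz_j=0$. It is the intensity that would produce the cutoff $z_j$ if scores were public. College $j$ evades the fraction $1-\lambda_j/\delta_j$ of its pressure.

\begin{corollary}\label{cor:sum}
The evaded fractions are nonnegative and satisfy
\[
\sum_j\Big(1-\frac{\lambda_j}{\delta_j}\Big)\le1,
\]
with equality if $\hat z\le t^\circ$. As all intensities tend to infinity, every cutoff tends to society's bar if $N\ge2$, whereas the cutoff tends to $t^\circ>0$ if $N=1$.
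\end{corollary}

The intuition is that a marginal rejection escapes blame only if every rival also rejects. Among colleges bunched at one cutoff, exactly one reads a given student most favorably relative to its own threshold. Only that college can reject her at the margin unnoticed. The chances of being that college sum to one.

\paragraph{Less selective colleges.} In the confidential regime, the case in which all $c_j<0$ is the mirror image: replace $t$ by $-t$ and exchange the decisions. In the test-optional regime there is an asymmetry. DFK show that a less selective college may prefer to admit a whole group without scores. If every college would do so on its own, then this remains an equilibrium, because there is no margin to expose.

\section{Conclusion}

Whether social pressure disciplines an institution that controls its information depends on whether another institution independently decides the same cases. In the environments we have studied, a like-minded rival with an almost identical reading is enough. We close with one implication and some limits.

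\paragraph{Common ratings.} The colleges can escape by removing the idiosyncratic errors. If identical colleges all base their decisions on one rating, Proposition~\ref{prop:exact} restores the lone college's outcome as an equilibrium. This gives accountable institutions a motive for shared ratings or shared algorithms that is unrelated to accuracy or cost, and differs from the motive in Kleinberg and Raghavan (2021).

\paragraph{Limits.} We have not combined split decisions with competition for enrollment, under which payoffs need not have a potential. Also, with more than two colleges or decisions, Theorem~\ref{thm:main} does not exclude sequences of equilibria whose rules oscillate ever more finely as the errors vanish. We do not know whether such sequences exist. Theorem~\ref{thm:optional} excludes them in the one-score model.

\begin{thebibliography}{99}\small
\bibitem{} Becker, G. S. (1957): \emph{The Economics of Discrimination}, University of Chicago Press.
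\bibitem{} Bentley, G., D. Sen, and J. Ziani (2026): ``The Impact of Competition on Outcomes of Score-Based College Admissions,'' arXiv:2605.25990.
\bibitem{} Besley, T., and A. Case (1995): ``Incumbent Behavior: Vote-Seeking, Tax-Setting, and Yardstick Competition,'' \emph{American Economic Review}, 85.
\bibitem{} Carlsson, H., and M. Ganslandt (1998): ``Noisy Equilibrium Selection in Coordination Games,'' \emph{Economics Letters}, 60.
\bibitem{} Carlsson, H., and E. van Damme (1993): ``Global Games and Equilibrium Selection,'' \emph{Econometrica}, 61.
\bibitem{} Cheung, P. H. Y., and Z. Wang (2026): ``Scrutiny and Conservatism,'' arXiv:2608.28866.
\bibitem{} Dessein, W., A. Frankel, and N. Kartik (2025): ``Test-Optional Admissions,'' \emph{American Economic Review}, 115; arXiv:2304.07551.
\bibitem{} Frankel, D. M., S. Morris, and A. Pauzner (2003): ``Equilibrium Selection in Global Games with Strategic Complementarities,'' \emph{Journal of Economic Theory}, 108.
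\bibitem{} Gentzkow, M., and E. Kamenica (2017): ``Competition in Persuasion,'' \emph{Review of Economic Studies}, 84.
\bibitem{} Giaquinta, M., and S. Hildebrandt (1996): \emph{Calculus of Variations I}, Springer.
\bibitem{} Kamenica, E., and M. Gentzkow (2011): ``Bayesian Persuasion,'' \emph{American Economic Review}, 101.
\bibitem{} Kleinberg, J., and M. Raghavan (2021): ``Algorithmic Monoculture and Social Welfare,'' \emph{Proceedings of the National Academy of Sciences}, 118.
\bibitem{} Lipnowski, E., and L. Mathevet (2018): ``Disclosure to a Psychological Audience,'' \emph{American Economic Journal: Microeconomics}, 10.
\bibitem{} Monderer, D., and L. S. Shapley (1996): ``Potential Games,'' \emph{Games and Economic Behavior}, 14.
\bibitem{} S\'akovics, J., and J. Steiner (2012): ``Who Matters in Coordination Problems?'' \emph{American Economic Review}, 102.
\bibitem{} Scharfstein, D. S., and J. C. Stein (1990): ``Herd Behavior and Investment,'' \emph{American Economic Review}, 80.
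\bibitem{} Shleifer, A. (1985): ``A Theory of Yardstick Competition,'' \emph{RAND Journal of Economics}, 16.
\bibitem{} Ui, T. (2001): ``Robust Equilibria of Potential Games,'' \emph{Econometrica}, 69.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:model}}

Write $v(\theta)$ for the vector $(v(b,\theta))_{b\in A}$. Let
\[
Q:=\{(q,\kappa)\in\Delta(A)\times[0,K]:\ q\cdot m+\kappa\le\Gamma(m)\text{ for all }m\},
\]
a compact convex set. At each $m$, some element of $Q$ gives equality: let $q$ be the distribution of citizens' best decisions at $m$, and let $\kappa$ be their mean leaning toward the decisions they pick. Let $\G$ be the set of affine functions $\theta\mapsto q\cdot v(\theta)+\kappa$ with $(q,\kappa)\in Q$, and let $\bar g(\theta):=\Gamma(v(\theta))$ be their upper envelope. For a family $g=(g_a)_{a\in A^N}$ with each $g_a\in\G\cup\{\bar g\}$, define
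\[
\psi^g(a,\theta):=\sum_jw_j(a_j,\theta)-g_a(\theta).
\]
Optimizing separately for each profile gives
\begin{equation}\label{eq:dual}
G(P)=\max_{g\in\G^{A^N}}\E_P\,g_a(\theta),\qquad \Phi(P)=\min_{g\in\G^{A^N}}\E_P\,\psi^g(a,\theta).
\end{equation}
The functions $\psi^g$ have a common Lipschitz constant, are bounded by $C(1+|\theta|)$ for a common $C$, and form a compact family under locally uniform convergence. They are $C^1$ if society is diverse.

Wherever it exists, $\partial_eg_a$ is a convex combination of the numbers $\partial_ev(b,\cdot)$. So if $a$ is anchored by $e$, then \eqref{eq:anchor} gives a $\gamma>0$, independent of $g$, such that
\begin{equation}\label{eq:slope1}
\partial_e\big[\psi^g((a_j,a'_{-j}),\cdot)-\psi^g(a',\cdot)\big]\ge\gamma\quad\text{whenever }a'_j\ne a_j.
\end{equation}
Switching the colleges one at a time,
\begin{equation}\label{eq:slope2}
\partial_e\big[\psi^g(a,\cdot)-\psi^g(a',\cdot)\big]\ge\gamma\quad\text{whenever }a'\ne a.
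\end{equation}
In particular, an anchored profile ties with another profile only on a null set of types.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
In case (b), let $M:=\G^{A^N}$. In case (a), let $M$ consist of those $g\in\G^{A^N}$ with $g_a=\frac1N\sum_jg_{(a_j,\dots,a_j)}$ for all $a$. Then $M$ is compact and convex. For $g\in M$, the maximizer of $\psi^g(\cdot,\theta)$ is unique and anchored for almost every $\theta$. In case (b) this follows from \eqref{eq:slope2}. In case (a) it follows from \eqref{eq:slope2} and the identity $\psi^g(a,\theta)=\frac1N\sum_j\psi^g((a_j,\dots,a_j),\theta)$.

Let $g^*$ minimize $\E\max_a\psi^g(a,\theta)$ over $M$, and let $a^*(\theta)$ maximize $\psi^{g^*}(\cdot,\theta)$. By dominated convergence, the derivative of the minimand at $g^*$ toward $g\in M$ is $\E[g^*_{a^*(\theta)}(\theta)-g_{a^*(\theta)}(\theta)]$, which must be nonnegative. The set $M$ does not restrict the coordinates of $g$ at the profiles that $a^*$ uses. So $g^*$ attains \eqref{eq:dual} at $a^*$, and $\Phi(a^*)=\E\max_a\psi^{g^*}(a,\theta)$. For any outcome $P$, \eqref{eq:dual} now gives
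\[
\Phi(a^*)-\Phi(P)\ge\E_P\big[\psi^{g^*}(a^*(\theta),\theta)-\psi^{g^*}(a,\theta)\big].
\]
For almost every $\theta$, the integrand is strictly positive at all $a\ne a^*(\theta)$. This proves optimality, uniqueness, and the convergence claim.

In case (a), $a^*$ is unanimous. For a unanimous outcome given by a rule $b$, we have $G=D(b)+\E\,v(b(\theta),\theta)$, so $\delta\Phi/N$ equals \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
By Jensen's inequality, $G$ is at least what it would be if society saw only college $j$'s decision. So no profile gives $j$ more than a lone college's optimal payoff. If all use the pure rule $b^1$, the rivals' decisions add no information, and each college obtains that payoff. For the last claim, the rule that maximizes $u$ has $D=0$, while $D\ge0$ for every rule.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with three lemmas. Throughout, $n$ is large enough that $\sigma_n\le1/2$.

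\begin{lemma}\label{lem:rules}
If the outcomes of rules $\alpha^n$ converge to a pure outcome $a(\cdot)$, then each $\alpha_j^n$ converges to $a_j(\cdot)$.
\end{lemma}

\begin{proof}
Translation is continuous in $L^1$ on bounded sets, so $\Pr(a_j(s_j)=a_j(\theta))\to1$. Hence $\E[1-\alpha_j^n(a_j(s_j)\mid s_j)]\to0$. On any bounded set, the density of $s_j$ is bounded away from zero uniformly in $n$.
\end{proof}

\begin{lemma}\label{lem:linear}
Fix an equilibrium with outcome $P$. If profile $a$ has positive probability, let $g_a\in\G$ correspond to the tangent of $\Gamma$ at $m(a)$. Otherwise let $g_a=\bar g$. Then $\Phi(P)=\E_P\,\psi^g$, and no college can raise $\E\,\psi^g(a,\theta)$ by changing its rule while $g$ is held fixed.
\end{lemma}

\begin{proof}
The first claim is immediate. Let a unilateral deviation produce the outcome $P'$. Using it with probability $r$ produces $(1-r)P+rP'$. Consider the right derivative of $G$ at $r=0$. Since $\Gamma$ is differentiable, a profile $a$ with positive probability under $P$ contributes $\E_{P'}[g_a\1_a]-\E_P[g_a\1_a]$, where $\1_a$ indicates that the profile is $a$. By Jensen's inequality, any other profile contributes at most $\E_{P'}[\bar g\,\1_a]$. So the derivative of $\Phi$ is at least $\E_{P'}\psi^g-\E_P\psi^g$. In equilibrium that derivative is nonpositive.
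\end{proof}

For a sequence of equilibria with outcomes $P_n$, let $\psi_n$ be the function in Lemma~\ref{lem:linear}. Suppose $a$ is anchored by $e$. By \eqref{eq:slope1}, for any bounded set $X$ there is an $R$, independent of $n$, such that each $a_j$ is strictly dominant under $\psi_n$ at all types within distance one of $X+Re$. Lemma~\ref{lem:linear} then gives
\begin{equation}\label{eq:dom}
P_n(a\mid\theta)=1\quad\text{for }\theta\in X+Re.
\end{equation}
In particular, anchored profiles have positive probability. Define
\[
L_n^a(\theta):=\sum_{a'}P_n(a'\mid\theta)\big[\psi_n(a,\theta)-\psi_n(a',\theta)\big].
\]

\begin{lemma}\label{lem:criterion}
Suppose $\limsup_n\int\chi L_n^a\,d\theta\le0$ for every anchored $a$ and every nonnegative $C^1$ function $\chi$ with compact support. Then $P_n$ converges to $a^*$.
\end{lemma}

\begin{proof}
We have $|L_n^a|\le2C(1+|\theta|)$. Approximate $f\,\1\{a^*=a\}$ by such functions $\chi$ in $L^1((1+|\theta|)d\theta)$, and sum over anchored $a$. This gives
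\[
\limsup_n\big[\E\,\psi_n(a^*(\theta),\theta)-\Phi(P_n)\big]\le0.
\]
The profiles used by $a^*$ are anchored, so they have positive probability under $P_n$ and their coordinates of $g$ lie in $\G$. By \eqref{eq:dual}, $\E\,\psi_n(a^*(\theta),\theta)\ge\Phi(a^*)$. Hence $\Phi(P_n)\to\Phi(a^*)$, and Lemma~\ref{lem:max} applies.
\end{proof}

For a rule $\alpha_j$, write $\varphi_{j\sigma}(x):=\sigma^{-d}\varphi_j(x/\sigma)$ and
\[
p_j(b\mid\theta):=\int\alpha_j(b\mid s)\,\varphi_{j\sigma}(s-\theta)\,ds,
\qquad\text{so that}\qquad P(a\mid\theta)=\prod_jp_j(a_j\mid\theta).
\]

\begin{proof}[Proof of part 1]
Fix $\sigma>0$. The set of rules is sequentially compact in the weak-$*$ topology of $L^\infty$, and weak-$*$ convergence makes each $p_j$ converge pointwise. So the probability and first moment of each profile converge, and by \eqref{eq:dual} so does $\Phi$. Hence some profile of rules maximizes $\Phi$, and it is an equilibrium.

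Its potential is at least that of the profile in which each college applies $a_j^*$ to its reading. The outcomes of the latter converge to $a^*$ as $\sigma\to0$, so their potential tends to $\Phi(a^*)$. Lemmas~\ref{lem:max} and~\ref{lem:rules} finish the proof.
\end{proof}

\begin{proof}[Proof of part 2]
Suppose the rules converge. Fix a profile $a$ anchored by $e$, and a function $\chi$ as in Lemma~\ref{lem:criterion}. Take $R$ from \eqref{eq:dom} for the support of $\chi$, and set
\[
\eta(\theta):=\int_0^R\chi(\theta-re)\,dr\ \ge0,\qquad \xi:=\eta/f.
\]
Both are $C^1$ with compact support, and $\partial_e\eta(\theta)=\chi(\theta)-\chi(\theta-Re)$. We suppress $n$ where this causes no confusion.

For small $|h|$, the map $T_h(s):=s+h\xi(s)e$ is a diffeomorphism with Jacobian $1+h\,\partial_e\xi$. If college $j$ deviates to $\alpha_j\circ T_h^{-1}$, then $p_j(b\mid\theta)$ becomes
\[
\int\alpha_j(b\mid s)\,\varphi_{j\sigma}(T_h(s)-\theta)\,\big(1+h\,\partial_e\xi(s)\big)\,ds.
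\]
The derivative at $h=0$ is
\begin{equation}\label{eq:pdot}
\dot p_j(b\mid\theta)=-\xi(\theta)\,\partial_ep_j(b\mid\theta)+\int\alpha_j(b\mid s)\,\omega_j(s,\theta)\,ds,
\end{equation}
where
\[
\omega_j(s,\theta):=\big(\xi(s)-\xi(\theta)\big)\,\partial_e\varphi_{j\sigma}(s-\theta)+\partial_e\xi(s)\,\varphi_{j\sigma}(s-\theta).
\]
The kernel $\omega_j$ is the derivative in $s$, along $e$, of $(\xi(s)-\xi(\theta))\varphi_{j\sigma}(s-\theta)$. So it integrates to zero in $s$. It is bounded by a constant times $\sigma^{-d}\1\{|s-\theta|\le\sigma\}$, and it vanishes for $\theta$ outside a fixed compact set $X$. The $L^1$ norm of the last term of \eqref{eq:pdot} is therefore at most a constant times
\[
\int_{|x|\le1}\int_X\big|\alpha_j^n(b\mid\theta+\sigma_nx)-\alpha_j^n(b\mid\theta)\big|\,d\theta\,dx.
\]
This tends to zero, because $\alpha_j^n$ converges in $L^1$ on bounded sets and translation is continuous.

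By Lemma~\ref{lem:linear}, the derivative of $\E\,\psi_n$ under each college's deviation is zero. Add these $N$ conditions and use \eqref{eq:pdot} and the product rule:
\[
\int\eta(\theta)\sum_{a'}\psi_n(a',\theta)\,\partial_eP_n(a'\mid\theta)\,d\theta\ \to\ 0.
\]
Since $\sum_{a'}\partial_eP_n(a'\mid\theta)=0$, we may replace $\psi_n(a',\theta)$ by $\psi_n(a',\theta)-\psi_n(a,\theta)$. Integrating by parts gives
\[
\int(\partial_e\eta)\,L_n^a\,d\theta+\int\eta\sum_{a'}P_n(a'\mid\theta)\,\partial_e\big[\psi_n(a,\theta)-\psi_n(a',\theta)\big]\,d\theta\ \to\ 0.
\]
The second integral is nonnegative by \eqref{eq:slope2}. The first equals $\int\chi L_n^a$, because \eqref{eq:dom} makes $L_n^a$ vanish on the support of $\chi(\cdot-Re)$. So Lemma~\ref{lem:criterion} applies, and Lemma~\ref{lem:rules} identifies the limit of the rules.

Finally, if equilibrium outcomes converge to any pure outcome, then the rules converge by Lemma~\ref{lem:rules}. That outcome must therefore be $a^*$.
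\end{proof}

\begin{proof}[Proof of part 3]
It suffices to verify the hypothesis of Lemma~\ref{lem:criterion} along any subsequence on which $\psi_n\to\psi$ locally uniformly and $P_n\to P$ in the weak-$*$ sense. Fix an anchored profile, and label each college's decisions so that it is $(1,1)$. If $e$ anchors $(1,1)$, then $-e$ anchors $(0,0)$. Write
\[
\psi(a,\theta)=\psi((0,0),\theta)+y_1(\theta)a_1+y_2(\theta)a_2+I(\theta)a_1a_2,
\]
and let $\Psi(\theta):=\sum_aP(a\mid\theta)\psi(a,\theta)$. We must show that $\Psi(\theta)\ge\psi((1,1),\theta)$ almost everywhere.

\emph{Step 1. If $(1,1)$ uniquely maximizes $\psi(\cdot,\theta_0)$, then for large $n$ it is played with probability one near $\theta_0$.} Take a closed ball $B$ around $\theta_0$ on which $(1,1)$ is the unique maximizer. By \eqref{eq:slope2}, it remains so on the tube $T:=\bigcup_{0\le r\le R}(B+re)$, where $R$ is as in \eqref{eq:dom} for $X=B$. Let $\Delta_j^n(s)$ be college $j$'s expected gain under $\psi_n$ from choosing $1$ rather than $0$ at reading $s$. It is continuous in $s$ and positive on $B+Re$. By Lemma~\ref{lem:linear}, college $j$ chooses $1$ almost everywhere on $\{\Delta_j^n>0\}$. By symmetry, it suffices to show that $\Delta_2^n>0$ on $T$ for large $n$.

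Suppose this fails along a subsequence. Let $r_n<R$ be the largest $r\in[0,R]$ such that $\Delta_2^n(z_n)\le0$ at some $z_n\in B+re$. Then $\Delta_2^n>0$ on the interior of $B+r_ne$, and $z_n$ lies on the boundary of that ball. Pass to a subsequence on which $z_n\to z\in T$ and the outward unit normals at $z_n$ converge to $\nu$. Evaluate $y_1,y_2,I$ at $z$. Since $(1,1)$ is the unique maximizer there,
\begin{equation}\label{eq:strict}
y_1+I>0,\qquad y_2+I>0,\qquad y_1+y_2+I>0.
\end{equation}
If $I\le0$, then $\liminf\Delta_2^n(z_n)\ge y_2+I>0$, a contradiction. So let $I>0$.

Let $F$ be the continuous distribution function of $\nu\cdot(\eps_2-\eps_1)$. Conditional on a reading in a bounded set, the law of the errors converges in total variation to their unconditional law, because $f$ is continuous and positive. At the reading $s_1=z_n+\sigma_nx$, the probability that $s_2$ lies inside $B+r_ne$ therefore tends to $F(-\nu\cdot x)$. Hence, for each $x$,
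\[
\liminf_n\Delta_1^n(z_n+\sigma_nx)\ge y_1+I\,F(-\nu\cdot x).
\]
At the reading $s_2=z_n$, we have $s_1=z_n+\sigma_nx$ with $x=\eps_1-\eps_2$. Under the unconditional law of the errors, $F(-\nu\cdot x)$ is uniform on $[0,1]$. By Fatou's lemma, college 2's probability that college 1 chooses $1$ has limit inferior at least $\min\{1,1+y_1/I\}$. So
\[
\liminf_n\Delta_2^n(z_n)\ge y_2+\min\{I,\,I+y_1\}>0
\]
by \eqref{eq:strict}, again a contradiction. The same argument applies to $(0,0)$.

\emph{Step 2. Conclusion.} College $j$ can switch to decision $b$ with probability $\chi(s_j)$, for any continuous $\chi:\R^d\to[0,1]$ with compact support. Applying Lemma~\ref{lem:linear} and taking limits, for almost every $\theta$,
\begin{equation}\label{eq:cce}
\Psi(\theta)\ge\sum_aP(a\mid\theta)\,\psi((b,a_{-j}),\theta)\quad\text{for all $j$ and $b$.}
\end{equation}
Fix such a $\theta$ at which neither $(1,1)$ nor $(0,0)$ ties with another profile, and suppress it.

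If $I\le0$, then $\psi(1,a_2)+\psi(a_1,1)\ge\psi(1,1)+\psi(a)$ for every $a$. Adding \eqref{eq:cce} for the two colleges with $b=1$ gives $2\Psi\ge\psi(1,1)+\Psi$, as required.

If $I>0$ and $\psi$ is maximized at $(1,1)$ or $(0,0)$, then Step~1 gives $\Psi=\max\psi$ at almost every such $\theta$.

If $I>0$ and $\psi$ is maximized at another profile, say $(1,0)$, then $y_1>0$ and $y_2+I<0$. So $1$ is strictly dominant for college 1, and $0$ is strictly dominant for college 2. By \eqref{eq:cce}, $P$ puts probability one on $(1,0)$, and again $\Psi=\max\psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
Compare $a^*$ with the outcome in which every college maximizes $v$ type by type. Under the latter, $G\le S^*+K$. Under $a^*$, we have $G\ge S_k$ for every $k$. Since $a^*$ maximizes \eqref{eq:Phi},
\[
\sum_iS_i-S_k+\sum_i\frac{B_i}{\delta_i}\ge NS^*-S^*-K.
\]
Thus $\sum_{i\ne k}(S^*-S_i)\le K+\sum_iB_i/\delta_i$. Each summand on the left is nonnegative, so choosing $k\ne j$ gives the first bound. For identical colleges the $N-1$ summands are equal.
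\end{proof}

\subsection{Proofs for Section~\ref{sec:optional}}

\begin{proof}[Proof of Theorem~\ref{thm:optional}]
Code admission as $a_j=1$. In both regimes, $U_j/\delta_j=\E[a_jw_j(t)]-G$, where $G$ is society's payoff from deciding optimally on the public record. Let $\mu:=\min_jk_jt_j^*/(k_j+1)$. Then
\begin{equation}\label{eq:clear}
w_j(t)<-|t|\ \text{ if }t<\mu,\qquad w_j(t)>t\ \text{ if }t>c_j.
\end{equation}
Take $\sigma<\mu/2$ small enough that $f$ is continuous and positive on $[0,\bar c+3\sigma]$. Let $X_j:=[\mu-\sigma,\,c_j+\sigma]$.

\emph{Step 1. Clear cases.} Suppose college $j$ reveals only its decision, while its rivals' records are arbitrary. If it changes its decision on an event $W$, then $G$ rises by at most $\E[|t|\1_W]$. This is because society could apply its new decision rule to the old record, and the result would differ only on $W$. By \eqref{eq:clear}, the college therefore gains by switching to rejection at readings below $X_j$ and to admission at readings above $X_j$. The gain is strict if the switch has positive probability.

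The same conclusion holds in the test-optional regime. Publishing submitted scores can only raise $G$ for the original policy. The modified policy has an imputation in $X_j$, so every submitter has $t>0$. Society wants to admit these students whichever scores they show, and publishing the scores leaves $G$ unchanged.

So we may confine attention to rules that reject below $X_j$ and admit above it, and to imputations in $X_j$. On the latter, payoffs are the same in both regimes. A maximizer of $\Phi$ is an equilibrium. One exists by weak-$*$ compactness in the confidential regime, as in Theorem~\ref{thm:main}, and by compactness of $\prod_jX_j$ in the test-optional regime.

\emph{Step 2. Indifference conditions.} Any student admitted by some college now has $t>0$. With $Y:=\E[t\,\1\{\text{all reject}\}]$, it follows that $G=\E t-\min\{Y,0\}$. Up to a constant,
\[
U_j/\delta_j=\min_{\rho\in[0,1]}\big\{\E[a_jw_j(t)]+\rho Y\big\}.
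\]
For $\rho_j\in[0,1]$, define the continuous function
\[
\Delta_j(s):=\E\big[w_j(t)-\rho_j\,t\,\1\{\text{all rivals reject}\}\,\big|\,s_j=s\big].
\]
For every $\rho_j$, it is negative at the left end of $X_j$ and positive at the right end, by \eqref{eq:clear}.

We claim that in equilibrium there are $\rho_j\in[0,1]$ and $\lo_j\le\hi_j$ in $X_j$ with these properties:
\begin{itemize}
\item $\rho_j=1$ if $Y<0$, and $\rho_j=0$ if $Y>0$;
\item college $j$ rejects below $\lo_j$ and admits above $\hi_j$;
\item $\Delta_j(\lo_j)=\Delta_j(\hi_j)=0$.
\end{itemize}
In the confidential regime, the expression in braces is affine in the rule and in $\rho$. The minimax theorem gives a $\rho_j$ that minimizes it at the equilibrium rule and against which that rule is optimal. So on $X_j$ the college admits where $\Delta_j>0$ and rejects where $\Delta_j<0$. Let $\lo_j$ and $\hi_j$ be the first and last zeros of $\Delta_j$ in $X_j$.

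In the test-optional regime, the payoff is the minimum of two $C^1$ functions of $\tau_j$, corresponding to $\rho=0$ and $\rho=1$. Both increase at the left end of $X_j$ and decrease at the right end, so $\tau_j$ is interior. At an interior maximum, a convex combination of the derivatives of the active functions vanishes. This gives $\rho_j$ with $\Delta_j(\tau_j)=0$. Let $\lo_j=\hi_j=\tau_j$.

\emph{Step 3. Adding up.} Define
\[
\underline\pi_j:=\Pr\big(\sigma\eps_j-\lo_j>\sigma\eps_i-\lo_i\text{ for all }i\ne j\big),
\]
and define $\overline\pi_j$ in the same way using the $\hi_i$. Ties have probability zero, so $\sum_j\underline\pi_j=\sum_j\overline\pi_j=1$.

As $\sigma\to0$, the law of the errors given any reading in $X_j$ converges uniformly in total variation to their unconditional law. All rivals reject if $s_i<\lo_i$ for all $i\ne j$, and only if $s_i\le\hi_i$ for all $i\ne j$. So the probability that they all reject is at least $\underline\pi_j-o(1)$ given $s_j=\lo_j$, and at most $\overline\pi_j+o(1)$ given $s_j=\hi_j$.

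Pass to a subsequence on which $\rho_j,\lo_j,\hi_j,\underline\pi_j,\overline\pi_j$ all converge, and use the same symbols for the limits. The indifference conditions give
\begin{equation}\label{eq:bounds}
k_j(\lo_j-t_j^*)\ge\rho_j\,\underline\pi_j\,\lo_j,\qquad k_j(\hi_j-t_j^*)\le\rho_j\,\overline\pi_j\,\hi_j.
\end{equation}
Let $\lo:=\min_j\lo_j$ and $\hi:=\min_j\hi_j$, so that $0<\lo\le\hi$. Note that $\underline\pi_j>0$ requires $\lo_j=\lo$, and $\overline\pi_j>0$ requires $\hi_j=\hi$.

Suppose $\lo<\hi$. For every $j$ with $\underline\pi_j>0$, we have $\lo_j<\hi_j$, and so
\[
\rho_j\underline\pi_j\le k_j\Big(1-\frac{t_j^*}{\lo_j}\Big)<k_j\Big(1-\frac{t_j^*}{\hi_j}\Big)\le\rho_j\overline\pi_j.
\]
Thus $\overline\pi_j>\underline\pi_j$ for all such $j$. This is impossible, since both vectors sum to one. Hence $\lo=\hi=:Z$.

By \eqref{eq:bounds}, $\lo_j\ge\max\{t_j^*,Z\}$. Also, either $\hi_j=Z$, or $\overline\pi_j=0$ and $\hi_j\le t_j^*$. Therefore
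\[
\lo_j=\hi_j=\max\{t_j^*,Z\}\quad\text{for every }j,
\]
and the outcomes converge to these cutoffs. Summing \eqref{eq:bounds} over $j$ gives
\begin{equation}\label{eq:H}
Z\min_j\rho_j\le H(Z)\le Z\max_j\rho_j.
\end{equation}
In particular, $Z\le\hat z\le\bar c$.

\emph{Step 4. The cutoff.} Along the subsequence, $Y\to\Lambda(Z)$, and $\Lambda$ is strictly increasing on $[0,\bar c]$. There are three cases.
\begin{itemize}
\item If $\Lambda(Z)<0$, then every $\rho_j=1$, and \eqref{eq:H} gives $Z=\hat z\le t^\circ$.
\item If $\Lambda(Z)=0$, then $Z=t^\circ\le\hat z$.
\item If $\Lambda(Z)>0$, then every $\rho_j=0$, and \eqref{eq:H} gives $t^\circ<Z\le\min_jt_j^*$.
\end{itemize}
In each case $\max\{t_j^*,Z\}=z_j$. The limit is the same for every subsequence, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Let $z:=\min\{\hat z,t^\circ\}$. By the definitions of $\lambda_j$ and $z_j$,
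\[
1-\frac{\lambda_j}{\delta_j}=\frac{k_j(z_j-t_j^*)}{z_j}=\frac{k_j(z-t_j^*)_+}{z}.
\]
These terms are nonnegative. They sum to $H(z)/z$, which is at most one and equals one if $z=\hat z$.

If $N\ge2$, then $H(t_1^*+t_2^*)\ge k_1t_2^*+k_2t_1^*>t_1^*+t_2^*$, so $\hat z<t_1^*+t_2^*$. Every $t_j^*$ tends to zero as $\delta_j\to\infty$, and hence so does every cutoff. If $N=1$, then $\hat z=c_1\ge t^\circ$, so $z_1=\max\{t_1^*,t^\circ\}\to t^\circ$.
\end{proof}

\end{document}
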